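# POLYNOMIAL-TIME FACETS THAT APPROXIMATE GENERALIZED UPPER BOUND CONSTRAINED KNAPSACK POLYTOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximation scheme is given for separating facets of the full-dimensional GUB (Generalized Upper Bound) constrained minimum knapsack polytope. For each fixed $\varepsilon>0$, a polynomial-time algorithm receives a nonnegative point satisfying the GUB constraints. It either cuts the point off by a facet with polynomially bounded integer coefficients, or establishes that the point costs at least $1-\varepsilon$ times the integer optimum under every nonnegative cost vector. The corresponding statement is also proved for the maximization problem. The facets are built by sequential lifting from a bounded number of free coefficients. For maximization, the bound on the coefficients cannot be made polynomial in both the dimension and $1/\varepsilon$, even for the ordinary knapsack polytope.

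**Key words.** GUB knapsack polytope, lifting, facets, separation, approximation scheme

**AMS subject classifications.** 90C10, 90C27, 90C57

## 1. Introduction.

Let $N=\{1,\dots,n\}$ be partitioned into sets $N_1,\dots,N_m$, and let $b$ and $a_j$, $j\in N$, be positive integers. The GUB constrained knapsack problem is

$$\text{(GKP)}\qquad \text{minimize}\ \{cx:\ ax\ge b,\ x\in\Delta\cap\{0,1\}^n\},\qquad \Delta=\Big\{x\ge0:\sum_{j\in N_i}x_j\le1\ \ \forall\, i\Big\}.$$

Denote the convex hull of its solutions by $P^{\ge}$, and the hull obtained with $ax\le b$ by $P^{\le}$. We assume that the polytope under discussion is full-dimensional, which can be arranged by eliminating variables [14, §2].

Sherali and Lee [14] lift minimal GUB cover inequalities to facets of $P^{\ge}$ in time $O(nm)$. They also characterize the facets obtained by simultaneous lifting and bound their coefficients. Their work extends that of Balas and Zemel [1] and Zemel [17], and related families appear in [12], [16]. Such results supply particular facets that are easy to compute. They leave open how much of the polytope can be recovered from facets that are easy to compute.

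General facets are difficult to handle. Recognizing one is $D^p$-complete [5], and computing a sequential up- and down-lifting of a cover is NP-hard [6]. Exact separation routines [11] have no polynomial time bound. The known approximation guarantees give up the facet property.

- For the ordinary minimum knapsack problem, the knapsack cover inequalities [4] have integrality gap 2.
- Gaps of $1+\varepsilon$ are attained by extended formulations [2], [3].
- For maximization, Van Vyve observed that the valid inequalities with integer coefficients up to $\lceil n/\varepsilon\rceil$ suffice, while coefficients up to $n^{1-\Omega(1)}$ do not (see [3], [8]).

Tilting a valid inequality into a facet [7] may take $n$ steps, each of which enlarges the coefficients and calls for exact optimization. We show that the facet property can nevertheless be obtained in polynomial time, with arbitrarily small loss.

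THEOREM 1.1. *For every fixed $\varepsilon\in(0,1)$ there are a constant $C(\varepsilon)$ and a deterministic polynomial-time algorithm with the following property. Given a full-dimensional $P\in\{P^{\ge},P^{\le}\}$ with $n\ge2$ and a rational $x\in\Delta$, the algorithm either*

(i) *returns a facet of $P$ that is violated by $x$ and whose coefficients and right-hand side are integers of absolute value at most $n^{C(\varepsilon)}$, or*

(ii) *correctly asserts that, for every $c\ge0$,*
$$cx\ge(1-\varepsilon)\min_{y\in P}cy\quad\text{if }P=P^{\ge},\qquad cx\le(1+\varepsilon)\max_{y\in P}cy\quad\text{if }P=P^{\le}.$$

Thus these facets, together with $\Delta$, give a bound within $1-\varepsilon$ of the optimum of GKP for all nonnegative costs at once. To our knowledge, no such guarantee was known for GKP, even when all GUB sets are singletons. The constant $C(\varepsilon)$ is very large, and the algorithm is not meant for practical use.

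In §2 we isolate a class of inequalities that are easily turned into facets. In §3 we reduce Theorem 1.1 to inequalities of bounded total size, the minimization problem being the harder case. Such inequalities are given a bounded number of slopes in §4 and are lifted in §5. Finally, §6 gives a lower bound on the coefficients for the ordinary knapsack polytope.

## 2. Tame inequalities and their liftings.

Add the slack variable, with weight zero, to each GUB set. We call the enlarged sets *groups* and their members *options*. A *choice* takes one option from each group, and we identify $\Delta$ with the convex hull of all choices.

As in Johnson and Padberg [10], both polytopes can be put in *packing form*. In this form the lightest option of each group, its *null* option, has weight zero, and a choice is feasible if its weight is at most $b$. Inequalities are normalized to vanish on null options. A small perturbation makes the other weights distinct and ensures that no choice has weight exactly $b$, without changing the feasible choices.

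A *subinstance* is obtained by deleting options. If $v$ is defined on a subinstance that retains the null options, then $\bar v$ denotes the extension that gives each deleted option the coefficient of the next lighter retained option. This extension preserves validity. Throughout, $O(1)$ may depend on $\varepsilon$, and $n$ is large, since for bounded $n$ all facets can be enumerated.

A valid inequality $vy\le v_0$ is *tame* if it comes with a list of tight feasible choices and an integer basis of
$$K=\{(u,u_0):uy=u_0\text{ for all listed }y\}$$
that has $O(1)$ vectors and entries of size $n^{O(1)}$. If $u^1,\dots,u^r$ is this basis, then $(u^1y,\dots,u^ry)$ takes only $n^{O(1)}$ values. The recursion of [17], [14], with this vector as its state, finds a lightest choice for each value. Hence any member of $K$ can be optimized exactly, for any capacity, in polynomial time.

PROPOSITION 2.1. *Let $P$ be full-dimensional and $x\in\Delta$. Suppose that $vy\le v_0$ is tame for a subinstance that retains the null options, and that $\bar vx>v_0$. Then a facet of $P$ violated by $x$, with integer coefficients of size $n^{O(1)}$, can be found in polynomial time.*

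*Proof.* Move the mass of each deleted option to the next lighter retained option. The resulting point $\bar x$ violates $vy\le v_0$. The valid inequalities in $K$ form a face of the pointed cone of valid inequalities of the subinstance, so the extreme rays of this face are facets. In the given basis, the face is described by $n^{O(1)}$ constraints with entries $n^{O(1)}$ in $O(1)$ variables. Cramer's rule lists its extreme rays, and one of them is violated by $\bar x$.

Now restore the deleted options by sequential lifting, which preserves the facet property [13]. Each lifted coefficient is an integer, is at most the right-hand side, and is at least the coefficient of any lighter option present in its group. The final facet is therefore violated by $x$. □

Lifting does not increase the dimension of $K$, but it may make every basis exponentially large. The following device prevents this.

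We maintain a vector $q$ of $O(n)$ *coordinates* and $O(1)$ valid inequalities. The right-hand sides and the value of every choice are linear forms in $q$ with bounded integer coefficients. We also record equations stating that certain choices are tight, and $K$ is their solution space. The initial coordinates are called *free*, and the initial $K$ has a basis as above.

A new coordinate is either free or *lifted*. A lifted coordinate $q_k$ receives its extreme valid value, and a choice that becomes tight is recorded. It also receives a threshold $\Theta_k$. Let $\|u\|$ be the largest absolute value of a free coordinate of $u$. As long as some $u\in K$ has $\|u\|=1$ and $|u_k|>\Theta_k$, we *pin*: we replace $q$ by $q+su$, with $s\ge0$ as large as validity permits, and record a choice that prevents a larger step.

PROPOSITION 2.2. *Suppose that the initial dimension of $K$ plus the number of later free coordinates is at most $D=O(1)$, and that all thresholds are $n^{O(1)}$. Suppose also that, while pinning after the lifting of $q_k$, no valid step $s\le2B_k/\Theta_k$ changes $q_k$ by more than some $B_k>0$. Then there are at most $D$ pins, each with $s\le B_k/\Theta_k$. The space $K$ always has an integer basis of size $n^{O(1)}$, and the process takes polynomial time.*

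*Proof.* A step of length $s$ changes $q_k$ by more than $s\Theta_k$, which gives the bound on $s$. The new equation $e$ is not satisfied by $u$, so $\dim K$ drops.

A lifting extends each integer basis vector by one integer entry. All entries are at most $n^{O(1)}$ times the free ones, by the thresholds. At a pin, with $e(u^1)\ne0$, replace the basis by the vectors $e(u^1)u^i-e(u^i)u^1$, $i\ge2$. This raises its size to a bounded power, at most $D$ times. The test for a pin is a linear program, and the recursion above computes the lifted values and step lengths. □

The next result is proved in §§4 and 5. The *range* of a group is its largest coefficient.

PROPOSITION 2.3. *Fix $C$ and $\varepsilon>0$. Consider a feasible instance in packing form, not necessarily full-dimensional. Let $\pi y\le\pi_0$ be valid, with coefficients nondecreasing in weight within each group and with total range at most $C$. Let at most $C$ rational points $x^k\in\Delta$ be given.*

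*In polynomial time one can find a subinstance retaining the null options, and a tame inequality $vy\le v_0$ for it, such that*
$$v_0\le\pi_0+\varepsilon,\qquad \bar vx^k\ge\pi x^k-\varepsilon\quad\forall\,k.$$
*Moreover, the total ranges of $v$ and $\pi$ differ by at most $\varepsilon$, and $v$ increases by $\Omega(1/n)$ between consecutive retained options.*

## 3. Violated facets from violated valid inequalities.

We now deduce Theorem 1.1 from Proposition 2.3. In this section $1/\varepsilon$ is a large integer, the constants in $O(\varepsilon)$ are absolute, and $A$ is a large absolute constant. It suffices to prove the theorem with $(A+1)\varepsilon$ in place of $\varepsilon$.

For $P^{\ge}$, use the ellipsoid method [9] to search for $c\in[0,1]^n$ such that $cx\le1-(A+1)\varepsilon$ and $cy\ge1$ on $P^{\ge}$. Round each trial vector up to multiples of $\varepsilon/n$, and test the result by dynamic programming. A failed test gives a constraint violated by the trial vector.

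If the system is found infeasible, then (ii) holds, because truncating costs at 1 preserves the validity of $cy\ge1$. Otherwise we obtain a valid inequality $cy\ge1$ with $cx\le1-A\varepsilon$. For $P^{\le}$, rounding down gives in the same way either (ii) or a valid inequality $\pi y\le1$ with $\pi\ge0$ and $\pi x\ge1+A\varepsilon$.

### 3.1. The minimization problem.

Here "heavier" refers to the original weights, and a feasible choice is called a *cover*. Lower each cost to the least cost of an option of its group that is at least as heavy. Then rescale so that a cheapest cover $y^f$ costs 1. Put
$$r(y)=(b-ay)_+,\qquad F(\lambda)=\min_y\{cy+\lambda r(y)\},$$
where the minimum is over all choices. The function $F$ rises continuously from 0 to 1 and is computable by dynamic programming. Its rise may be spread over many scales of $\lambda$, and our first task is to remove this obstacle.

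PROPOSITION 3.1. *One can raise the costs, keeping them nondecreasing within groups and making each choice cost at most $1+\varepsilon$ times its old cost plus $4\varepsilon$, and find $\lambda>0$, $u\in[1-13\varepsilon,1]$, and a choice $y^0$ such that*
$$F(\lambda)\ge u,\qquad cy^0\le u-\varepsilon^2/4,\qquad \lambda r(y^0)\le1/\varepsilon. \tag{1}$$

*Proof.* Call an option cheap if $c_j\le\varepsilon$. Let $h_i(\lambda)$ be the heaviest minimizer of $c_j-\lambda a_j$ among the cheap options of group $i$.

Choose $\lambda_0$ with $F(\lambda_0)=1-10\varepsilon$, and put $h^0=h(\lambda_0)$. For each option $j$ of group $i$ that is not cheap, round $c_j-c(h_i^0)$ up to a multiple of $\varepsilon^2$. This raises $F$ by at most $\varepsilon$. Next choose $\lambda_1\ge\lambda_0$ such that $F(\lambda_1)\le F(\lambda_0)+\varepsilon^2$ and
$$F(\lambda_1)-ch^0\equiv\varepsilon^2/2\pmod{\varepsilon^2}.$$
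Let $y$ attain $F(\lambda_1)$. Its cheap options may be taken to be the $h_i(\lambda_1)$, since changing one cheap option leaves the cost below 1 and so cannot produce a cover. If $\lambda_1r(y)\ge\varepsilon^2/4$, then $(\lambda_1,F(\lambda_1),y)$ satisfies (1).

Otherwise, the congruence shows that the cheap options of $y$ cost at least $\varepsilon^2/4$ more than the corresponding options of $h^0$. Let $W$ be the amount by which they are heavier. The excess cost lies between $\lambda_0W$ and $\lambda_1W$. Hence $\lambda=8\varepsilon/W$ satisfies $8\varepsilon\lambda_0\le\lambda\le32\lambda_1/\varepsilon$. If $F(\lambda)\le F(\lambda_0)-\varepsilon$, then (1) holds for $\lambda_0$, $F(\lambda_0)$, and a choice attaining $F(\lambda)$.

In the remaining case $F(\lambda)\ge cy-2\varepsilon$. In each group where $y$ is cheap, put
$$w_i=\big(\min\{a(y_i),a(h_i(\lambda/2))\}-a(h_i^0)\big)_+,$$
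and add $\frac{\lambda}{2}\min\{w_i,(a_j-a(h_i^0))_+\}$ to every $c_j$. With $W_1=\sum w_i$, no choice gains more than $\lambda W_1/2\le4\varepsilon$.

Let $u=cy-2\varepsilon+\lambda W_1/2$, so that $u\le1-6\varepsilon$. Consider a choice $z$ with $cz+\lambda r(z)<1-\varepsilon$ before the addition. One group at a time, raise $z_i$ to $h_i(\lambda/2)$ if it is lighter. As before, no cover arises, and each step lowers $cz+\lambda r(z)$ by at least $\lambda/2$ times the weight gained. In group $i$, this decrease and the cost added to $z_i$ total at least $\lambda w_i/2$. Thus the new $F(\lambda)$ is at least $u$.

Finally, obtain $y^0$ by lowering the cheap options of $y$ to those of $h^0$. Its new cost is at most $cy-\lambda(W-W_1)/2=u-2\varepsilon$, and $\lambda r(y^0)\le16\varepsilon$. □

*Capping the costs.* Put $\xi=\varepsilon^2/16$. In each group, form the lower convex envelope of the points $(a_j,c_j)$ with $c_j\le\xi$. Traverse the edges of all envelopes by increasing slope, while the slope is below $\lambda$ and the cost accumulated so far is below 3. Let $h_i$ be the option reached in group $i$. Then $ch\le4$.

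If cost 3 is reached, reset $\lambda$ to the last slope used. We still have $F(\lambda)\ge u-\xi$. Indeed, if $cy+\lambda r(y)<1$, raise options of $y$ to the $h_i$ until the added cost exceeds $\lambda r(y)$. This gives a cover of cost at most $cy+\lambda r(y)+\xi$.

Define the *size* of option $j$ of group $i$ as $\sigma_j=\lambda(a_j-a(h_i))_+$. Replace $c_j$ by $\min\{c_j,c(h_i)+\sigma_j\}$, which preserves $F(\lambda)$. For $\sigma_j>0$, write $e_j=c_j-c(h_i)$. Then $e_j\le\sigma_j$, with equality unless $c_j>\xi$.

*A subinstance of bounded total range.* Let $C_1$ be a large constant depending on $\varepsilon$. We keep the following options, and with each kept option all lighter ones of its group.

1. Keep the options of $h$, $y^0$, and $y^f$, and all options of groups with $c(h_i)>\xi/2$.
2. Keep the options of size at most $\xi/2$, by increasing size, until the largest sizes so kept in the various groups sum to at least $10C_1/\varepsilon$. These largest options form the *reserve*, and $s$ is the last size used. If the sum is never reached, put $s=\xi/2$.
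3. Every remaining option has $e_j\ge s$. Those with $s/\varepsilon\le e_j<\xi/2$ will be covered by the reserve. Divide the others into $O(1)$ classes $t\le e_j<(1+\varepsilon)t$.
4. For $j$ in class $t$, let $j^-$ be the heaviest option of its group of size at most $\varepsilon t$. Take the heaviest member of the class from each group. Keep as *representatives* the $R_t=\lceil C_1/(\varepsilon^2t)\rceil$ of these with largest $a_j-a_{j^-}$, or all of them if there are fewer.

The total range of the kept options is $O(1)$.

For each option define a nonnegative vector $z^j$ on the kept options. If $j$ is kept, $z^j$ is its unit vector. Otherwise put
$$z^j=z^{h_i}+\frac{(1+\varepsilon)\sigma_j}{10C_1/\varepsilon-C_1-1}\,\mathbf 1_{\rm reserve}\qquad\text{or}\qquad z^j=z^{j^-}+\frac{\mathbf 1_{\text{representatives}}}{(1-\varepsilon)R_t},$$
according as $j$ is covered by the reserve or belongs to class $t$. Induction on weight gives $cz^j\le c(h_i)+(1+O(\varepsilon))e_j$ for these options. Thus $z=\sum x_jz^j$ satisfies $cz\le(1+O(\varepsilon))cx$, and its mass in each group is at most $1+O(\varepsilon)\le2$.

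Apply Proposition 2.3, with accuracy $\xi/10$, to $cy\ge u-\xi$ on the kept options in packing form. Use the points $y^0$, $y^f$, and $z/2$, the last completed by slacks. Write the result, extended to all kept options, as $\hat cy\ge\beta$, with $\hat c\ge0$ and $\hat c$ zero on slacks. If no tight choice has been listed, increase $\beta$ until one is tight, and list it. We then have, with room to spare,
$$\beta\le3,\qquad \hat cy^0\le\beta-2\xi,\qquad \hat cz<\beta. \tag{2}$$

*Lifting the other options.* Lift the options that were not kept, by increasing weight, pinning with $\Theta_k=n^4$. A tight choice remains a cover when one option is made heavier, so every lifted cost lies in $[0,3]$. Proposition 2.2 therefore applies with $B_k=4$. The initial coefficients move by $O(n^{-4})$, so (2) and nonnegativity persist.

We claim that every choice $S$ with $\hat cS\le3$ satisfies
$$\sum_i\min\{\sigma(S_i),1\}\le C_1. \tag{3}$$
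For $y^0$ this sum is at most $1/\xi$. At most $3/\xi$ options of $S$ cost $\xi$ or more. The other groups in which $S$ is heavier than $y^0$ split into at most $3/\xi+1$ batches, each costing less than $2\xi$. By (2), substituting a batch into $y^0$ cannot give a cover. By (1), each batch therefore adds less than $1/\varepsilon$ to the sum. This proves (3) for a suitable $C_1$.

We next show that $\hat c_j\le\hat cz^j$ for each lifted option $j$. Let $S$ be the tight choice recorded for $j$.

If $j$ belongs to class $t$, then by (3) at most $\varepsilon R_t$ options of $S$ have size above $\varepsilon t$. In any other group that has a representative, substituting the representative gains weight at least $a_j-a_{j^-}$. Substitute the cheapest such representative, and replace $j$ by $j^-$. The result is a cover, and the bound follows by induction.

If $j$ is covered by the reserve, then by (3) the reserve options of other groups can add at least $10C_1/\varepsilon-C_1-1$ to the size of $S$. Each adds at most $s\le\varepsilon\sigma_j$. Substitute them by increasing ratio of cost to gain until $\sigma_j$ has been gained, and replace $j$ by $h_i$. This is again a cover, and the bound follows.

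Consequently $\hat cx\le\hat cz<\beta$. The subinstance now contains the heaviest option of every group, which is its null option in packing form. Proposition 2.1 gives the required facet.

### 3.2. The maximization problem.

Replace $\pi$ by $(1-\varepsilon)\pi+\varepsilon a/b$, and scale $x$ down if necessary so that $\pi x\le2$. Scaling is harmless, because every facet violated by a point of $\Delta$ has nonnegative coefficients.

Keep the options with $\pi_j/a_j\ge3/b$. Their total range is at most 1, since otherwise a feasible choice would have value in $(1,2]$. Divide the other options into $O(1)$ classes within which $\pi_j/a_j$ varies by a factor of at most $1+\varepsilon$.

In each class, keep options by increasing weight until their total range reaches $1/\varepsilon$ or the class is exhausted. Let $s$ be the last weight used, and let $R$ consist of a most valuable kept option of the class from each group. For a remaining option with $a_j\ge s/\varepsilon$, put
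$$z^j=(1-\varepsilon)\frac{a_j}{a(R)}\mathbf 1_R .$$

Divide the rest of the class into $O(1)$ subclasses within which $\pi_j$ varies by a factor of at most $1+\varepsilon$. From each subclass take the lightest option of each group. Keep these, by increasing weight, until their values sum to at least $1/\varepsilon$ or none remain. For an option $j$ of the subclass, let $z^j$ be the unit vector of the option so kept in its group if there is one, and otherwise the average of all options so kept. For kept options, $z^j$ is the unit vector.

The vector $z=\sum x_jz^j$ has $\pi z\ge(1-O(\varepsilon))\pi x$ and mass at most $1+O(\varepsilon)$ in each group. Make $\pi$ nondecreasing on the kept options by taking running maxima. Propositions 2.3 and 2.1 then give a facet $vy\le v_0$ for the kept options with $vz>(1+A\varepsilon/2)v_0$. Lift the other options sequentially.

Take a tight choice containing a lifted option $j$, remove $j$, and substitute options from the support of $z^j$. For $R$, use decreasing ratio of gain to weight, up to total weight $a_j$. For a subclass, use the best single option. The options that can be displaced have total value at most $v_0$, and the member of $R$ in the group of $j$ has value at most $v_0$. Hence
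$$v_j\ge vz^j-O(\varepsilon\pi_j)v_0 .$$
It follows that $vx\ge vz-O(\varepsilon)v_0>v_0$. This completes the deduction of Theorem 1.1.

## 4. Valid inequalities with a bounded number of slopes.

We turn to Proposition 2.3. Errors $O(\varepsilon)$ suffice, and we may assume $\pi_0\le C$. We use constants
$$\varepsilon,\ \delta,\ \kappa_0,\ \kappa_1,\dots,\ \tau,\ \kappa,\ \eta,\ \zeta,\ \rho,\ 1/\Xi,\ \delta',$$
where each one after $\delta$ is sufficiently small in terms of its predecessors. When one of them appears in $O(\cdot)$ or $\Omega(\cdot)$, the implied constant depends only on $C$ and on its predecessors.

Since $\delta'$ is a function of $\delta$, iterating this function $O(C/\varepsilon)$ times yields a $\delta$ for which the ranges in $(\delta',\delta]$ sum to at most $\varepsilon$. Delete the nonnull options of those groups.

Groups of range above $\delta$ are *big*. Round their coefficients down to multiples of $\varepsilon\delta$, and keep the lightest option of each value. A feasible choice $\gamma$ on the big groups is a *configuration*, and $t_\gamma>0$ is the capacity it leaves. The number of configurations is bounded in terms of $C$, $\varepsilon$, and $\delta$.

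In each of the remaining, *small*, groups, replace the coefficients by their least concave majorant as a function of weight. Thin out the options so that successive weights differ by a factor of at least $1+\varepsilon$. The step between consecutive options is an *increment*. It has a weight $w_e$, a slope $s_e$, and a *profit* $s_ew_e$. Round the slopes down to powers of $1+\varepsilon$. These changes lose $O(\varepsilon)$ at any point of $\Delta$ and change the total range by $O(\varepsilon)$.

Put
$$\alpha(\lambda)=\sum_ew_e(s_e-\lambda)_+,\qquad g_\gamma(\lambda)=\lambda t_\gamma+\alpha(\lambda),\qquad \varphi_\gamma=\min_{\lambda\ge0}g_\gamma(\lambda).$$
Then $\varphi_\gamma$ is the linear programming value of the small groups at capacity $t_\gamma$. It is unaffected by taking majorants, and a basic solution has at most one fractional group. Hence $\varphi_\gamma\le\pi_0-\pi\gamma+\delta'$.

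Choose a right-hand side $\beta\in[\pi_0+3\varepsilon,\pi_0+4\varepsilon]$, and perturb the big coefficients slightly. With $U_\gamma=\beta-\pi\gamma$, we then have $U_\gamma\ge\varphi_\gamma+\varepsilon$. Let $\lambda(\gamma)$ be the largest power of $1+\varepsilon$ at which $g_\gamma\le U_\gamma$. Since $\alpha$ is nonincreasing,
$$\varepsilon/2\le\lambda(\gamma)t_\gamma\le C+1.$$
So there are only boundedly many candidates for $\lambda(\gamma)$ and $(1+\varepsilon)\lambda(\gamma)$, whatever the perturbation. By searching a bounded grid of values for $\beta$ and the perturbation, we can arrange that

(G) *at every candidate $\lambda$, the numbers $g_\gamma(\lambda)-U_\gamma$ differ from zero and from one another by at least $\kappa_0$.*

The differences between configurations in (G) do not involve the small groups.

PROPOSITION 4.1. *The slopes can be changed, preserving concavity, so that there are $\lambda_1>\dots>\lambda_L>0$, with $L\ge0$, and distinct configurations $\gamma_1,\dots,\gamma_L$ satisfying the following.*

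(a) *Small groups have range $O(\delta')$. The total range and the values at the points $x^k$ change by $O(\varepsilon)$.*

(b) *Each $\lambda_l$ differs by a factor of at least $1+\varepsilon/2$ from every other slope. Only $O(1)$ groups have a positive slope other than the $\lambda_l$.*

(c) *If $W_l$ and $W_l'$ are the total weights at slopes $>\lambda_l$ and $\ge\lambda_l$, then*
$$g_{\gamma_l}(\lambda_l)=U_{\gamma_l},\qquad \lambda_l(t_{\gamma_l}-W_l)\ge\kappa,\qquad \lambda_l(W_l'-t_{\gamma_l})\ge\kappa .$$

(d) *Every other configuration has $\varphi_\gamma\le U_\gamma-\kappa$.*

*Proof.* Each operation below assigns to every small group a probability distribution on new slope sequences. We track boundedly many sums over groups: the total range, the values at the $x^k$, and $\alpha$ at the slopes named in the operation. As in the Shapley–Folkman lemma [15], a basic solution with the same expectations is deterministic in all but boundedly many groups. So each operation can be realized with error $O(\delta')$.

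Process the distinct values $\lambda$ of $\lambda(\gamma)$ in increasing order. Some will be *accepted*, and $\nu$ denotes the last accepted value, initially 0. Increments are gradually declared *final*, beginning with those of slope zero. The *floor* $f$ of a group is the larger of $\nu$ and its largest final slope. Increments that reach the floor become final. At the start of step $k$, the function $\alpha$ still has its original values on $[\lambda,\infty)$.

*Clearing.* Let $Q\ge\delta'$, with $Q=O(\delta')$, bound the current ranges. In a group, consider the nonfinal increments of slope below $\lambda$. Let $s$ be the slope of the first of them whose weight exceeds $Q/(\tau\lambda)$, or let $s=f$ if there is none.

Draw a number uniformly from $(s,\lambda)$. Each slope in $(s,\lambda)$ becomes $\lambda$ if it exceeds this number, and becomes $s$ otherwise. Next let $E\le Q$ be the sum of $(s_e-f)w_e$ over the nonfinal increments still below $\lambda$. With probability $E/Q$, multiply all their differences $s_e-f$ by $Q/E$. Otherwise set these slopes to $f$.

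This preserves concavity and the expectation of every slope. The ranges remain $O(\delta')$, because successive weights differ by a factor of at least $1+\varepsilon$. All slopes below $\lambda$ are now at most $\mu=\max\{\nu,2\tau\lambda\}$, and we declare them final.

*Separating.* Consider the configurations with $\lambda(\gamma)=\lambda$. We arrange that $|g_\gamma(\mu)-U_\gamma|\ge\kappa_k/2$ for all of them.

If $\mu=\nu$, this already holds with $\kappa_0/2$ by (G). Indeed, another configuration was tight at $\nu$ when $\nu$ was accepted, and $\alpha(\nu)$ has since changed by only $O(\kappa_1)$.

Otherwise, in each group drop the slopes equal to $\lambda$ to the floor with probability $\theta$. Take the least $\theta$ that gives distance at least $\kappa_k$ in expectation. Such a value exists: for $\theta=1$, the function $g_\gamma$ is linear and increasing on $[\mu,(1+\varepsilon)\lambda]$, so $g_\gamma(\mu)\le U_\gamma-\kappa_0$. The profit lost is $O(\kappa_k)$.

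*Raising.* Let $\mathcal U$ be the set of these configurations with $g_\gamma(\mu)>U_\gamma$. If it is empty, go to the next step. Otherwise, with probability $\theta$, send the slopes $\lambda$ of a group jointly to $(1+\varepsilon)\lambda$ or to the floor, preserving their mean.

This leaves $\alpha((1+\varepsilon)\lambda)$ unchanged and does not decrease the expectation of $\alpha(\mu)$. For $\theta=1$, linearity would give $g_\gamma(\lambda)>U_\gamma$ on $\mathcal U$. So there is a least $\theta$ at which some $\gamma\in\mathcal U$ has $g_\gamma(\lambda)=U_\gamma$. Accept $\lambda$ with this configuration, and declare the slope $\lambda$ final.

By (G), the other members of $\mathcal U$ have slack at least $\kappa_0/2$ at $\lambda$. Comparing $g_\gamma$ at $\mu$, $\lambda$, and $(1+\varepsilon)\lambda$ gives the two inequalities in (c), with $\kappa_0/2$ and $\kappa_k/4$ respectively. Later steps preserve them.

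After the last step, clear once more with $\lambda=\infty$, using only the second randomization. A group with a positive slope that was not accepted has final increments of profit at least $\delta'$, so there are $O(1)$ such groups. Such a slope is at least $1+\varepsilon$ times the preceding accepted slope, and at most $2\tau$ times the following one.

*Tuning.* For a slope accepted at step $k$, the equation in (c) now has error $O(\kappa_{k+1})$, where the last $\kappa_{k+1}$ means $\tau$. Its left side is the profit at slopes above $\lambda_l$, plus $\lambda_l(t_{\gamma_l}-W_l)$. The second term is at least $\kappa_0/2$. We may therefore rescale $\lambda_1,\lambda_2,\dots$ in turn, together with their increments, to make the equations exact. The slope accepted at step $k$ changes by a factor $1+O(\kappa_{k+1})$. This proves (a)–(c).

For (d), slacks of $\kappa_0/2$ at accepted slopes survive. Indeed, later steps change only slopes at or above these, and they do not increase total profit beyond $O(\delta')$.

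There remain the configurations of step $k$ with $\mu=2\tau\lambda>\nu$ and $g_\gamma(\mu)\le U_\gamma-\kappa_k/2$. At that step, the increments of slope at least $\lambda$ had total profit at most $\alpha(\mu)+O(\tau)$. All increments that end with slope above $2\mu$ are among them, and their profit exceeds this bound by at most $O(\kappa_{k+1})$. Since $2\mu t_\gamma=O(\tau)$, the final value of $g_\gamma(2\mu)$ is at most $U_\gamma-\kappa_k/4$. □

## 5. Sequential lifting to a tame inequality.

We now find a tame inequality whose right-hand side, and whose value on every choice, are within $O(\eta)$ of those in Proposition 4.1. By (d), only the configurations $\gamma_l$ can then threaten validity.

### 5.1. Preparation of the instance.

*Thinning.* Delete options reached by slope zero, and all nonnull options of groups with range below $\eta/n$. In a group of range $Q$, divide the increments into at most $2L+1$ blocks, according to the position of their slopes relative to the $\lambda_l$.

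Within each block, merge consecutive increments greedily into increments of profit at least $\eta Q$. Absorb any leftover into the next increment, at the slope of the latter, or delete it if it comes last. The total change is $O(\eta)$, and every increment now carries at least a fraction $\eta$ of the range of its group. If $L=0$, only $O(1)$ nonnull options remain, and the inequality is tame. Assume henceforth that $L\ge1$.

A *run* is a maximal sequence of increments of equal slope in a group. The *time* of its increments is the weight of its heaviest option. By concavity, the weight of an increment is at least $\eta$ times its time.

*Supplies.* For each $l$ in turn, order the groups having a run of slope $\lambda_l$ by the time of that run. Set aside a shortest initial segment and a shortest final segment whose times sum to at least $\eta^2/\lambda_l$. Their total range is $O(\eta)$.

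In each of these groups, retain only the null option and the heaviest option of the run. We call the resulting two-option groups *items*. They form the *light* and *heavy supplies* of index $l$. When discussing index $l$, we measure weights in units for which $\lambda_l=1$.

*Rulers.* List the light supply by decreasing weight. Cut off successive shortest segments $J_1,J_2,\dots$, where $J_k$ has total weight at least $\eta^24^{-k}$. Stop at the first index $k^*$ for which the weights within $J_{k^*}$ vary by a factor of at most $4^{k^*}/\rho$.

For $k\le k^*$, the items of $J_k$ weigh at most $O(\delta')4^{-k(k-1)/2}$. Hence the segments use total weight at most $2\eta^2/3$, the process stops, and all items used weigh $\Omega(1/n)$.

Let $H_0$ be the part of $J_{k^*}$ of largest total weight that lies in an interval $[w,2w)$. Let $H_1,\dots,H_q$ be $J_{k^*-2},J_{k^*-4},\dots$. These classes form the *ruler* of index $l$. Give their items slope $\lambda_l$, and delete the rest of the light supply. The skipped segments and the bound on the weights give the following.

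(R1) The ratios $\max H_{j-1}/\min H_j$ sum to at most $\rho/3$.

(R2) The total weight of $H_j$ is at least $\Xi$ times the weight of any item of $H_j\cup H_{j+1}\cup H_{j+2}$. For $j\ge q-1$, it is at least $\Xi\sqrt{\delta'}$.

Since $\delta'$ is small, (R2) holds with enough room to survive the removals below.

*Representatives.* Put $T=w/(\rho\eta)$ and $R=\lceil10/(\rho\eta)^2\rceil$. Divide $\{d:\eta w\le|d|\le T\}$ into intervals of ratio at most $1+\rho$. For each interval, repeat the following $R$ times, or until it is impossible.

Among the small groups not yet used as representatives, find an ordered pair of options $(j,j')$ in one group for which $a_{j'}-a_j$ lies in the interval and is least. Make this group a *representative* of index $l$, retaining only $j$, $j'$, and null. Give the increment between $j$ and $j'$ slope $\lambda_l$. If there is a lower increment, give it a profit between two and four times $\max\{a_j,a_{j'}\}$, chosen so that its slope differs from every $\lambda_{l'}$ by a factor of at least $1+\varepsilon/8$.

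*Reservoirs.* For $l<L$, use whichever of the heavy supplies $l$ and $l+1$ had the heavier lightest item. Its items come later in time than all ordinary runs and ruler items of indices $l$ and $l+1$.

An item of weight $a$ has *capacity* $g=\min\{(\lambda_l-\lambda_{l+1})a,\zeta\}$. Its *excess* is its coefficient minus $\lambda_{l+1}a$. Reservoir $l$ consists of previously unused items with total capacity in $[\zeta,2\zeta]$, each given excess $g/2$ for the present. Delete the unused heavy items.

These changes amount to $O(\eta)$. Tune the slopes again to restore the equations in (c). This changes them by factors $1+O(\eta)$, and capacities henceforth refer to the tuned slopes.

*Bases.* For $l=1,\dots,L$ in turn, we select a *base* choice on the small groups. It contains the increments of slope above $\lambda_l$ and none of slope below. It takes the option $j$ in each representative of index $l$. It also takes the classes $H_1,H_3,\dots$ and half of $H_0$.

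Let $r$ be the part of $t_{\gamma_l}$ left unused. Add whole ordinary runs of slope $\lambda_l$ until $r<0$, which is possible by (c). Going through the odd classes from heaviest to lightest, delete items from the instance as long as $r$ stays negative. Finally, drop items of $H_0$ from the base until $r\ge0$. By (R2), only a small fraction of each class is affected, and $0\le r<2w$.

A *move* of *problem* $l$ replaces one base option by another option of its group. It has a signed weight $d$ and a signed profit $p$. Its time is the largest time of its increments, so
$$\eta\cdot\text{time}\le|d|\le\text{time}. \tag{4}$$
A *solution* is a set of moves in distinct groups, and it is feasible if its weight is at most $r$. A move is *inner* if all its increments have been assigned the slope $\lambda_l$, and *outer* otherwise.

### 5.2. The lifting procedure.

The coordinates are the big coefficients, the profits of the inner moves, and the profits of the remaining increments. They determine all coefficients unimodularly. The following are free from the outset:

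- the big coefficients, and all increments outside the reservoirs whose slope is no $\lambda_l$, at their present values;
- the inner moves of the representatives, with $p=d-4\rho|d|$;
- $R$ moves of each sign from $H_0$, called *guards*, with $p=d$.

Moves are gradually *admitted* to each problem, whose optimal value $V_l$ is to stay fixed. The *lifting bound* of a move is $V_l$ minus the largest profit of admitted moves in distinct other groups with total weight at most $r-d$. A move may be admitted exactly when $p$ does not exceed this bound.

Let time increase, and at each time carry out the following steps in order.

1. *Opening.* At time $w$, open problem $l$. Admit the moves of earlier time, the guards, all moves of its own representatives, and the moves of time at most $T$ of all other representatives. Fix an optimal solution $y_l^*$, whose profit defines $V_l$.
2. *Capping.* Immediately after the opening, consider the other inner moves of time at most $T$. Include unassigned items of reservoirs $l-1$ and $l$ with time at most $T$ and capacity at most $\sqrt{\delta'}$. While one of them has lifting bound at least $d+\rho|d|$, admit it as an inner move with this profit, as a free coordinate.
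3. *Assigning.* Suppose the time is that of an unassigned item of reservoir $l$, with capacity $g$. Let $G_l$ be the total capacity of the unassigned items. Let $Z_l$ be the total excess they need for the two optimal choices, formed from $\gamma_l,y_l^*$ and from $\gamma_{l+1},y_{l+1}^*$, to have equal value. If $g\le\min\{G_l/20,\sqrt{\delta'}\}$, assign the item the slope $\lambda_l$ when $Z_l\ge G_l/2$, and $\lambda_{l+1}$ otherwise.
4. *Closing.* If instead $g$ is larger, only $O(1)$ unassigned items remain. Give each of them an excess equal to $Z_l/G_l$ times its capacity, and record the equality of the two values. All but one of these coordinates are free, and the equation determines the last.
5. *Lifting.* Lift each inner move of the present time that is not free, by admitting it at its lifting bound, and pin.
6. *Admitting.* Admit the outer moves of the present time to all open problems.

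Only $O(1)$ moves are capped. To see this, note that $V_l\le r<2w$, as shown below. Suppose that $\lceil5/(\rho\eta)\rceil$ capped moves had the same sign and lay in distinct groups. Guards of the opposite sign would bring their total weight into $(-2w,0]$. By (4), the resulting solution would have profit at least $3w$, a contradiction. Thus the number of free coordinates has an a priori bound $D=O(1)$.

A lifted move receives the threshold
$$\Theta=\theta|d|,\qquad \theta=n^{5(1+e)}\prod_{l<L}G_l^{-h},\qquad h=2+\lceil\log_2D\rceil, \tag{5}$$
where $e$ counts the openings and closings so far, and $G_l$ is frozen at its closing. All capacities and all inner moves have size $\Omega(1/n)$. So $\theta$ is nondecreasing and is $n^{O(1)}$.

### 5.3. Lower and upper bounds on the lifted coefficients.

Call the state of the procedure *regular* if the following conditions hold.

- The recorded equations hold, and each $y_l^*$ is optimal.
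- Each free coordinate is within $n^{-3}$ of its initial value.
- Each coordinate that existed at an opening or closing is within $n^{-3}$ of its value at that time.
- Each closing had $0.4\le Z_l/G_l\le0.6$.

In a regular state, every lifted coordinate equals its lifting bound with respect to the moves admitted before it. The perturbations just allowed total $O(n^{-2})$. They are negligible beside all moves considered below, and we suppress them.

PROPOSITION 5.1. *In a regular state, every inner move defined so far has $|p-d|=O(\rho)|d|$. Every outer move defined so far has*
$$p\le d-\Omega(\eta)|d|, \tag{6}$$
*and it respects its lifting bound when it is due for admission.*

*Proof.* We use induction over the steps of the procedure.

First, the assertion on inner moves implies (6). By (4), it gives every increment in a run a relative error $O(\rho)$. The increment of an outer move farthest from the base carries a fraction $\Omega(\eta)$ of the move's profit. Its slope is separated from $\lambda_l$ on the unprofitable side, which yields (6). In particular, all moves admitted in step 1 have $p\le d$, so $0\le V_l\le r$.

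It now suffices to show that the lifting bound of the next move is at least $d-O(\rho)|d|$, and is at most $d+O(\rho)|d|$ if the move is inner.

*A multiplier.* Suppose that all admitted moves have $p<d+\rho'|d|$, where $\rho'=O(\rho)$. Let $\sigma\ge T$ bound $|d|$ over the admitted inner moves. Put
$$\mathcal L(\mu)=\mu r+\sum_i\max\Big\{0,\max_{\text{admitted moves of }i}(p-\mu d)\Big\}.$$
At $\mu=1+\rho'$, the maximizers have weight at most 0. At $\mu=1-\rho'$, they contain all positive guards and no negative move, so their weight exceeds $r$.

Hence, for some $\mu$ in between, two maximizers differ in one group and have weights on either side of $r$. By (6) they contain no outer moves, so their weights differ by at most $\sigma$. It follows that
$$\Lambda:=\mathcal L(\mu)-V_l\le2\sigma,\qquad\text{lifting bound}\ \ge\ \mu d-\Lambda. \tag{7}$$

*Case i. The time is at most $T$.* Lifting bounds only decrease as moves are admitted. By step 2, all moves admitted in this period therefore have $p\le d+2\rho|d|$. Take $\rho'=3\rho$ and $\sigma=T$.

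The next move has $R$ representatives whose signed weights lie in $[d-\rho|d|,d]$. Let $S$ be an optimal solution in the definition of its lifting bound. If $S$ leaves one of these representatives at its base, we can add that representative's inner move to $S$. The bound is then at least $d-6\rho|d|$.

Otherwise, $S$ has $R$ moves with $p-\mu d\le-\rho\eta w/2$. Its profit is at most $\mathcal L(\mu)-\mu d-5T\le V_l-\mu d$, which gives the same estimate.

*Case ii. The time exceeds $T$, and the move belongs to the ruler class $H_j$.* Let $e$ be the largest relative error in the earlier classes, and let $s$ be their largest weight. We show that the lifting bound is within $e|d|+3s$ of $d$. By (R1) and Case i, all ruler errors then stay at most $7\rho$.

For the upper estimate, start from the base and use moves of sign opposite to $d$ from $H_{j-1}$. By (R2), we can reach a weight in $(r-d-s,r-d]$. Since $V_l\le r\le s$, the estimate follows.

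For the lower estimate, which is in the spirit of [14, (43)], let $S$ be as in Case i. Suppose that earlier ruler items of total weight at least $|d|+s$ can be switched in $S$ in the direction of $d$. Switching a net weight in $(d-s,d]$ gives a feasible solution, and the estimate follows.

If this is impossible, then by (R2) $S$ contains ruler moves with the sign of $d$ and total size at least $\Xi|d|/4$. Its inner moves of the opposite sign are few earlier ruler moves, representatives, and capped moves. They have total size at most $C_2|d|$, with $C_2$ independent of $\Xi$.

Let $X$ be the signed weight of $S$, and let $X'$ be the total size of its outer moves. Then $|X|+X'\ge\Xi|d|/5$ and $X\le2|d|$. The profit of $S$ is at most
$$X+7\rho\,(|X|+X'+2C_2|d|)-\Omega(\eta)X'\le-|d|.$$
So the lifting bound is at least $d$.

*Case iii. The time exceeds $T$, and the move is not in the ruler of this problem.* Consider two solutions that differ in one group, with weights at most $\sigma$ apart and on either side of a target $t$. Take a completely admitted ruler class of total weight at least $5\sigma$, with items of weight at most $\sigma$.

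Either enough of its items can be added to the lighter solution to cross $t$, or enough can be removed from the heavier one. Doing so one item at a time gives a new such pair, which differs by one item of the class. By (R2), we can repeat this with each lighter class. We end with a solution of weight in $(t-2w,t]$, having switched total weight $O(\sigma)$.

If the next move is inner, the ruler is complete. Starting from the base, cross $t=r-d$ with one of the last two classes, and proceed as just described. By (4), the ruler items weigh at most $|d|/\eta$, and $w\le\rho|d|$. So the lifting bound is less than $d+C_3\rho|d|$, where $C_3\ge8$ depends only on $\eta$. We may therefore take $\rho'=C_3\rho$ throughout.

For the lower estimate, take $\sigma$ as small as permitted, so that $\sigma\le|d|/\eta$. By (R2), the heaviest complete class has total weight at least $5\sigma$. Apply the same construction to the two maximizers of $\mathcal L(\mu)$, with $t=r$. Each switch loses $O(\rho)$ per unit of weight in the sum of the terms $p-\mu d$. Hence
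$$\Lambda\le O(\rho)\sigma+3w=O(\rho)|d|,$$
and (7) completes the proof. □

PROPOSITION 5.2. *The state is always regular, and Proposition 2.2 applies to the procedure.*

*Proof.* By (5), a pinning step $s\le1/\theta$ moves each free coordinate, and each coordinate that existed at the last opening or closing, by $O(n^{-4})$. So $D+1$ such steps preserve regularity. By Proposition 5.1, we may take $B_k=O(\rho)|d|$ in Proposition 2.2. The fewer than $L$ coordinates determined at closings each enlarge the basis entries by only a factor $O(n)$.

It remains to check a closing. Write $G=G_l$ and $Y=Z_l-G/2$. Before the first use of step 3, the tuning and Proposition 5.1 give
$$|Y|\le O(\eta)G+O(\rho)\le G/50 .$$
An assignment changes $Y$ by $-g/2$ if $Y\ge0$, and by $g/2$ otherwise, with error $O(\rho)g$.

Fix an assignment, and let $G'$ be the value of $G$ just before it. Consider a coordinate of size $|d|$ that was lifted earlier, when $G$ had the value $G''$. By (5) and Proposition 5.1, all pins from this assignment onward change it by a net amount of at most
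$$O(\rho)|d|\min\{1,D(G'/G'')^h\}\le O(\rho)|d|\,(G'/G'')^2 .$$
Summed over the earlier reservoir items, this is $O(\rho)G'$. The other lifted coordinates that enter $Y$ have bounded total size and have $G''\ge\zeta/2$, so they also contribute $O(\rho)G'$.

Now take the last assignment with $Y<0$, or the first assignment if there is no such one. At the closing,
$$Y\le\frac{G'}{50}+\frac{G'}{20}+O(\rho)G'-\frac{G'-G}{2}\le\frac{G}{10}.$$
Symmetrically, $Y\ge-G/10$. If no assignment occurred, the initial estimate applies. □

At the end, every move has been admitted. So $y_l^*$ gives an optimal choice with configuration $\gamma_l$, and the closings give these $L$ choices a common value $v_0=\beta+O(\eta)$.

The coefficients have changed by $O(\eta)$ in total. Hence the other configurations remain slack by Proposition 4.1(d), and the estimates of Proposition 2.3 hold. The recorded equations say precisely that certain feasible choices have value $v_0$, so the inequality is tame. This proves Proposition 2.3 and Theorem 1.1.

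## 6. A special case: Facet coefficients for the zero-one knapsack polytope.

Valid inequalities with coefficients $O(n/\varepsilon)$ approximate $P^{\le}$. For facets, no bound polynomial in $n$ and $1/\varepsilon$ is possible.

PROPOSITION 6.1. *There is a constant $\omega$ such that, for every large $n=4k$, there are an ordinary knapsack polytope $P=P^{\le}$ and a point $x\in[0,1]^n$ outside $(1+n^{-\omega})P$ that violates only one facet. In any integer form, this facet has right-hand side at least $2^{n/12}$.*

*Proof.* Put $\theta_k=1/3$ and $\theta_i=(1-\theta_{i+1})/m_i$ for $i<k$, where the $m_i$ are independent and uniform in $\{2,3\}$. Take four items of each weight $\theta_i$ and capacity 1; the data can be scaled to integers. The two maps send $[1/5,2/5]$ into subintervals at distance $1/30$. So feasible sets have at most five items, and $\theta_1$ takes $2^{k-1}$ distinct values. With probability $1-o(1)$, its denominator is at least $2^{k/3}$.

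We claim that, with probability $1-o(1)$, every set of at most five items has weight exactly 1 or at distance at least $k^{-O(1)}$ from 1. Fix a set, and put $G=\lceil6\log_2k\rceil$. Adjoin $k$ to its indices, and split them into clusters at gaps longer than $G$.

The weight contributed by a cluster with last index $i$ is $\alpha\theta_i+\beta$. Here $\alpha$ and $\beta$ have denominators at most $3^{5G}$ and depend only on the symbols $m_j$ from the cluster's first index to $i-1$. Condition on these symbols. If $\alpha=0$ for all clusters but the last, the total weight has denominator $k^{O(1)}$.

Otherwise take the first cluster with $\alpha\ne0$, and fix all symbols except $m_i,\dots,m_{i+G-1}$. The $2^G$ resulting weights are at least $3^{-6G}/30$ apart. So the probability of coming within half this distance of 1 is at most $k^{-6}$. A union bound over the $O(k^5)$ sets proves the claim. Fix symbols having both properties.

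Consider all sets consisting of $m_i$ items of index $i$ and one item of index $i+1$, together with all triples of index $k$. There are $O(k)$ of them, and each has weight 1. Let $x$ be $1+2n^{-\omega}$ times the average of their incidence vectors. Then $x\in[0,1]^n$ and $x\notin(1+n^{-\omega})P$.

If a facet $vy\le1$ is violated by $x$, each of these sets has slack $O(n^{1-\omega})$. Exchanging items shows that the coefficients of items with the same index agree within this error. The recursion for the $\theta_i$ is a contraction, so $|v_j-a_j|=O(n^{1-\omega})$ for all $j$.

For large $\omega$, the claim now implies that every set tight for $v$ has weight exactly 1. Since $v$ defines a facet, $v=a$, and the denominator of $\theta_1$ gives the bound. □

*Remark 6.1.* Proposition 6.1 limits the size of the coefficients, not the time needed to find them. We have not determined whether a violated facet with unrestricted coefficients can be found in time polynomial in the input length and $1/\varepsilon$.

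## REFERENCES

[1] E. Balas and E. Zemel, *Facets of the knapsack polytope from minimal covers*, SIAM J. Appl. Math., 34 (1978), pp. 119–148.

[2] D. Bienstock, *Approximate formulations for 0-1 knapsack sets*, Oper. Res. Lett., 36 (2008), pp. 317–320.

[3] D. Bienstock and B. McClosky, *Tightening simple mixed-integer sets with guaranteed bounds*, Math. Programming, 133 (2012), pp. 337–363.

[4] R.D. Carr, L.K. Fleischer, V.J. Leung, and C.A. Phillips, *Strengthening integrality gaps for capacitated network design and covering problems*, in Proc. 11th ACM–SIAM Symposium on Discrete Algorithms, 2000, pp. 106–115.

[5] R. Chen and H. Zhu, *The complexity of recognizing facets for the knapsack polytope*, arXiv:2211.03311.

[6] W.-K. Chen and Y.-H. Dai, *On the complexity of sequentially lifting cover inequalities for the knapsack polytope*, arXiv:1811.10010.

[7] V. Chvátal, W. Cook, and D. Espinoza, *Local cuts for mixed-integer programming*, Math. Program. Comput., 5 (2013), pp. 171–200.

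[8] Y. Faenza and L. Sanità, *On the existence of compact ε-approximated formulations for knapsack in the original space*, arXiv:1503.04717.

[9] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[10] E.L. Johnson and M.W. Padberg, *A note on the knapsack problem with special ordered sets*, Oper. Res. Lett., 1 (1981), pp. 18–22.

[11] K. Kaparis and A.N. Letchford, *Separation algorithms for 0-1 knapsack polytopes*, Math. Programming, 124 (2010), pp. 69–91.

[12] G.L. Nemhauser and P.H. Vance, *Lifted cover facets of the 0-1 knapsack polytope with GUB constraints*, Oper. Res. Lett., 16 (1994), pp. 255–263.

[13] M.W. Padberg, *A note on zero-one programming*, Oper. Res., 23 (1975), pp. 833–837.

[14] H.D. Sherali and Y. Lee, *Sequential and simultaneous liftings of minimal cover inequalities for generalized upper bound constrained knapsack polytopes*, SIAM J. Discrete Math., 8 (1995), pp. 133–153.

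[15] R.M. Starr, *Quasi-equilibria in markets with non-convex preferences*, Econometrica, 37 (1969), pp. 25–38.

[16] L.A. Wolsey, *Valid inequalities for 0-1 knapsacks and MIPs with generalised upper bound constraints*, Discrete Appl. Math., 29 (1990), pp. 251–261.

[17] E. Zemel, *Easily computable facets of the knapsack polytope*, Math. Oper. Res., 14 (1989), pp. 760–764.
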